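# The Price of Adaptivity: Tight Lower Bounds for SAdam on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

SAdam has $O(d\log T)$ regret on strongly convex losses, and hence an $O(d\log T/T)$ rate in stochastic optimization. Its authors asked how to reach a data-dependent $O(d/T)$ rate, and suggested a multi-stage scheme. We show that neither tuning nor averaging removes the logarithm. For every $d\ge3$, every horizon, and every learning rate and damping constant, there is a strongly convex function on which *every convex combination* of the iterates has error $\Omega(d\log T/T)$, even with exact gradients. We then determine what restarts can achieve. If the gradients can change the step size by a factor of about $\rho$, the best rate of multi-stage SAdam is $\Theta(d\log\rho/T)$, under the usual learning-rate condition and in dimension at least four times the number of stages. In this setting a data-dependent $O(d/T)$ rate is attainable, but only with bounded adaptivity.

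## 1 Introduction

In stochastic strongly convex optimization (SSCO), one minimizes a $\lambda$-strongly convex function $F$ over a convex set $\mathcal D\subset\mathbb R^d$, using $T$ unbiased gradient estimates with entries bounded by $G_\infty$. The quality of an output $x$ is its error
$$F(x)-F_*,\qquad F_*:=\min_{x'\in\mathcal D}F(x').$$
Averaging the iterates of an online algorithm with logarithmic regret gives error $O(d\log T/T)$. For gradient descent, the logarithm is easy to remove: it suffices to give less weight to early iterates (Rakhlin et al., 2012; Lacoste-Julien et al., 2012).

Wang et al. (2019) introduced SAdam, which divides the momentum by a second-moment estimate without taking a square root, and proved a data-dependent logarithmic regret bound. They noted that the resulting SSCO rate is suboptimal. They left open a data-dependent $O(d/T)$ rate, and in particular the extension of the multi-stage technique to SAdam.

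In this paper we show that the logarithm belongs to the trajectory of SAdam itself. On a suitable function, the whole convex hull of the iterates has error $\Omega(d\log T/T)$. This rules out all weighted averages, and even selection of the best iterate in hindsight. The example needs no noise and only three dimensions. It applies to all values of the learning rate and the damping constant, including values tuned to $T$, and it also covers SC-Adagrad and SC-RMSprop with constant damping.

For the multi-stage scheme we prove matching bounds of order $d\log\rho/T$, where $\rho$ measures how much the data can change the step size. With fixed damping, restarts leave the logarithm in place. With damping proportional to the stage length, they give a data-dependent $O(d/T)$ rate.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\Pi^H_{\mathcal D}$ for projection onto $\mathcal D$ in the norm $\|\cdot\|_H$. Squares of vectors are taken entrywise, and $g_{t,i}$ is entry $i$ of $g_t$. The letters $c,C$ denote positive constants that depend only on $\beta_1,\gamma,\Gamma$ from Condition 1 and may change between occurrences.

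## 2 Related Work

**Upper bounds.** Logarithmic regret for gradient descent is due to Hazan et al. (2007). Adaptive versions without the square root were analyzed by Duchi et al. (2010), Mukkamala and Hein (2017), and Wang et al. (2019). Alacaoglu et al. (2020) extended the SAdam bound to constant momentum.

Hazan and Kale (2014) obtained the optimal SSCO rate by running gradient descent in stages, and Chen et al. (2018) applied this idea to Adagrad. Long et al. (2022) announce the optimal rate for a variant of SAdam with weighted averaging and redesigned step-size parameters. We know that work only from its abstract. Our Theorem 1 shows that changing the averaging weights alone is insufficient.

**Lower bounds.** For gradient descent, $\Omega(\log T/T)$ bounds are known for the uniform average (Rakhlin et al., 2012) and for the last iterate in dimension $T$ (Harvey et al., 2019). They cannot extend to all averages, because some averages attain $O(1/T)$.

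For Adagrad with the square root, Jiang et al. (2025) show that a logarithmic factor is needed for nonconvex stationarity. Preobrazhenskaia et al. (2026) bound the last iterate of Adagrad-Norm from below on convex functions. The closest result is an $\Omega(\log T/\sqrt T)$ bound of Ou and Wang (2026) for the uniform average of unprojected Adagrad on noisy convex problems. As they point out, it does not cover other outputs or horizon-dependent tuning. We know of no earlier result that excludes the $O(d/T)$ rate for all averages of SAdam or SC-Adagrad.

**Techniques.** Several ingredients of our construction have precedents.

- A linear-plus-quadratic function minimized on the boundary of a box appears in Rakhlin et al. (2012).
- Ou and Wang (2026) make an accumulator grow geometrically through rare noise pulses, in a high-probability lower bound.
- Beretta et al. (2026) use an extra coordinate to identify the current phase of a construction.
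- Recovering a function from prescribed gradients is convex interpolation (Taylor et al., 2017).

The new ingredient is a deterministic mechanism, on two coordinates, that makes the accumulators grow exponentially while keeping a linear function of every iterate large.

## 3 The Limits of SAdam

We first fix the setting, then state the results, and finally explain the hard instance.

### 3.1 The Algorithm

**Assumption 1.** The set $\mathcal D$ is compact and convex, and $F$ is differentiable and $\lambda$-strongly convex on it. A query at $x\in\mathcal D$ returns $g$ with $\|g\|_\infty\le G_\infty$ and conditional mean $\nabla F(x)$.

Our lower bounds use the following special case.

**Definition 1.** An *exact instance* consists of a polytope $\mathcal D$ of $\ell_\infty$-diameter at most $G_\infty/\lambda$, a starting point in $\mathcal D$, and a $\lambda$-strongly convex $F\in C^\infty(\mathbb R^d)$ with $\|\nabla F\|_\infty\le G_\infty$ on $\mathcal D$. A query at $x$ returns $\nabla F(x)$.

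Given $\alpha,\delta>0$ and $\epsilon\ge0$, the algorithm starts from $x_1\in\mathcal D$ and $m_0=v_0=0$. In round $t$ it obtains $g_t$ at $x_t$ and sets
$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, &
v_t&=\beta_{2t}v_{t-1}+(1-\beta_{2t})g_t^2,\\
\eta_{t,i}&=\frac{\alpha}{\delta+t(\epsilon+v_{t,i})}, &
x_{t+1}&=\Pi^{H_t}_{\mathcal D}\big(x_t-H_t^{-1}m_t\big),
\end{aligned}\tag{1}
$$
where $H_t=\operatorname{diag}(1/\eta_{t,i})$. SAdam is the case $\epsilon=0$. We allow $\epsilon>0$ in Theorem 2 to cover a non-vanishing stabilizer as well. Any instance can be translated so that $x_1=0$.

**Condition 1.** There are $\beta_1<1$ and $0<\gamma\le1\le\Gamma$ such that, for all $t\ge1$,
$$0\le\beta_{1t}\le\beta_1,\qquad \beta_{2t}\in[0,1],\qquad \gamma/t\le1-\beta_{2t}\le\Gamma/t.$$

This permits constant, decaying or zero momentum. The second-moment schedules in Corollary 2 of Wang et al. (2019) are those with $\Gamma=1$. Their general Conditions 3 and 4 also force bounds of this form if they are to hold for all bounded gradient sequences: test them on a sequence whose first nonzero entry occurs in round $t$.

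**Definition 2.** A *$K$-stage scheme* runs (1) for $N_k\ge1$ rounds in stage $k$, with parameters $\alpha_k,\delta_k,\epsilon_k$ and with $t,m,v$ reset. A stage outputs a convex combination of its $N_k+1$ points, with positive weight on the last, and the next stage starts from this output. All parameters and weights are fixed in advance, and $T=\sum_kN_k$.

Requiring a positive last weight is harmless, since rounds after the last weighted point do not affect the stage output.

### 3.2 Theoretical Guarantees

We begin with a single run.

**Theorem 1.** *Suppose Condition 1 holds. For all $d\ge3$, $T\ge2$ and $\alpha,\delta>0$, there is an exact instance on which the iterates of SAdam satisfy*
$$F(x)-F_*\ge c\,\frac{dG_\infty^2\log T}{\lambda T}\qquad\text{for every }x\in\operatorname{conv}\{x_1,\dots,x_{T+1}\}.$$

**Remark 1.** The bound is tight in $d,G_\infty,\lambda$ and $T$. Take $\delta=G_\infty^2$ and the smallest admissible $\alpha$ in Corollary 2 of Wang et al. (2019). It gives regret $O(dG_\infty^2\log T/\lambda)$ on these instances, so the uniform average matches Theorem 1. Uniform averaging is thus an order-optimal way to combine the iterates of SAdam in the worst case, although it is not for gradient descent.

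We turn to restarts. At the end of a stage of length $N$, the largest and smallest possible step sizes differ by a factor of at most $1+G_\infty^2/(\delta/N+\epsilon)$. The parameter $\rho$ below measures this range.

**Theorem 2.** *Suppose Condition 1 holds, $2\le\rho\le T$, $K\le\sqrt T$ and $d\ge4K$. Consider any $K$-stage scheme with*
$$\alpha_k\ge\frac{G_\infty^2}{\lambda},\qquad \frac{\delta_k}{\max\{N_k,T/K\}}+\epsilon_k\le\frac{G_\infty^2}{\rho}\qquad(1\le k\le K).$$
*There is an exact instance on which every convex combination $x$ of the points of all stages satisfies*
$$F(x)-F_*\ge c\,\frac{dG_\infty^2\log\rho}{\lambda T}.$$

**Remark 2.** The condition on $\alpha_k$ is the one used by Alacaoglu et al. (2020), and it is implied by the condition in Corollary 2 of Wang et al. (2019). If $\epsilon_k=0$ and the $\delta_k$ are bounded independently of $T$, we may take $\rho$ of order $\sqrt T$. The error is then $\Omega(d\log T/T)$, whatever the stage lengths.

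The dependence on $\rho$ is attained.

**Theorem 3.** *Suppose Assumption 1 and Condition 1 hold, with $\Gamma=1$ and $\beta_{1t}$ non-increasing. Let $\sigma_i^2\le G_\infty^2$ bound the conditional second moment of entry $i$ of the oracle at every point of $\mathcal D$. For $\rho\ge2$, use uniform weights and*
$$N_k=2^k,\qquad\alpha_k=2G_\infty^2/\lambda,\qquad\delta_k=G_\infty^2N_k/\rho,\qquad\epsilon_k=0.$$
*The output $\bar x$ of the last stage satisfies*
$$\mathbb EF(\bar x)-F_*\le\frac{CG_\infty^2}{\lambda T}\sum_{i=1}^d\log\Big(1+\frac{\rho\sigma_i^2}{G_\infty^2}\Big).$$

**Corollary 4.** *For all $d\ge3$ and $2\le\rho\le T$, the worst-case expected error of the scheme in Theorem 3 is $\Theta\big(dG_\infty^2\log\rho/(\lambda T)\big)$.*

**Remark 3.** With $\rho=2$, Theorem 3 gives $O(\sum_i\sigma_i^2/(\lambda T))$, a data-dependent $O(d/T)$ rate for multi-stage SAdam. The step sizes are then within a factor of three of a deterministic scalar schedule, and the rate is that of gradient descent with weighted averaging. Theorem 2 shows that a bound on $\rho$ is necessary. The proof of Theorem 3 combines known tools; our main contribution is the lower bounds.

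### 3.3 The Hard Instance

The following picture motivates the proofs. Take $G_\infty=\lambda=1$, ignore momentum, and write the step size as $\alpha/S_t$ with $S_t=\delta+\sum_{j\le t}g_j^2$.

A coordinate $y\ge0$ descends a slope $\mu$. Whenever it reaches zero, a gradient $-a$ throws it back to height $\alpha a/S_t$. It takes about $a/\mu$ rounds to return, so $S_t$ grows by about $a\mu$ per round. The typical error is therefore of order
$$\mu\cdot\frac{\alpha a}{S_t}\approx\alpha\,\frac{\mathrm d}{\mathrm dt}\log S_t .$$
With throws of constant strength this is $\alpha/t$, so most of the total error occurs early and can be discarded. We instead increase $a$ so that $S_t$ doubles every $\Theta(T/\log T)$ rounds. The error then stays of order $\alpha\log T/T$ until the end.

Two coordinates are thrown alternately, so that one is always high. Their sum is linear, and so remains large under averaging. A third coordinate takes a different value in every round, which lets us realize all throws as gradients of one function. If the step sizes are too small for this construction, a quadratic example shows that the algorithm converges too slowly anyway.

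## 4 Conclusion and Future Work

The $O(d\log T/T)$ rate of SAdam cannot be improved by tuning $\alpha$ and $\delta$ or by reweighting the iterates. In the multi-stage setting of Theorem 2, the factor $\log T$ becomes the logarithm of the step-size range, and this is tight.

Our instances depend on the horizon and the hyperparameters. They use the projection, and their gradients are not Lipschitz uniformly in $T$. All of this is allowed by the assumptions of Wang et al. (2019), but it leaves open what happens under a fixed smoothness bound. Theorem 2 also leaves open stages with $\alpha_k\ll G_\infty^2/\lambda$, and schemes in which $\alpha$ varies within a stage.

## A Proof of Theorem 1

Throughout the appendices, $b=1-\beta_1$ and $G_\infty=\lambda=1$. This normalization loses nothing: measure $x$ in units of $G_\infty/\lambda$, both $F$ and $\alpha$ in units of $G_\infty^2/\lambda$, and both $\delta$ and $\epsilon$ in units of $G_\infty^2$.

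We first prescribe the gradients and construct the function afterwards.

**Definition 3.** Let $0<\mu\le1/4$. A *$\mu$-play* is a one-dimensional run $(y_t)$ of (1) on $[0,\mu]$ in which each round is of one of two types:

- a *natural round*, with $g_t=\mu+y_t$;
- a *throw*, with $y_t=0$ and $g_t\in[-1/2,0]$.

The next two lemmas are proved in Appendices B and C.

**Lemma 1.** *Let $N\ge1$, $\alpha,\delta>0$, $\epsilon\ge0$ and $R=N/(1+\delta+\epsilon N)$. There are $0<r\le\mu\le1/4$ with*
$$\mu r\ge c\min\Big\{\frac{\alpha\log(1+R)}{N},\frac1{\sqrt N}\Big\}\tag{2}$$
*such that, for either initial pair $(y_1,y_1')\in\{(0,0),(0,r)\}$, there are two $\mu$-plays with $y_t+y'_t\ge r$ for $2\le t\le N+1$.*

**Lemma 2.** *Consider a run of a $K$-stage scheme on $\prod_{i=1}^{d-1}[0,\mu_i]$ in which coordinate $i$ is a $\mu_i$-play in every stage. Put $\ell(y)=\sum_i\mu_iy_i$. For every $\xi>0$, there is an exact instance in dimension $d$ on which the first $d-1$ coordinates of the scheme follow this run, and*
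$$F(y,z)-F_*\ge\ell(y)-\xi\qquad\text{for all }(y,z)\in\mathcal D.$$

To prove the theorem, let $R=T/(1+\delta)$ and $c_1=\gamma b/512$. We distinguish two cases, and in both we use $\log T\le\sqrt T$.

**Case 1: $\alpha\log(1+R)\ge c_1\log T$.** Lemma 1, with $N=T$ and initial pair $(0,r)$, gives $\mu r\ge c\log T/T$. Take $\lfloor(d-1)/2\rfloor\ge d/4$ copies of the pair. If one of the first $d-1$ coordinates is left over, keep it at zero by natural rounds.

Then $\ell\ge d\mu r/4$ at every iterate, and by linearity on their convex hull. Lemma 2 with $K=1$ and $\xi=d\mu r/8$ proves the claim.

**Case 2: $\alpha\log(1+R)<c_1\log T$.** On the triangle $\{0\le q\le p\le1/4\}$, let
$$f(p,q)=\tfrac12(p-q)+\tfrac12(p^2+q^2),$$
and start at $(1/4,1/4)$. The minimum value is $0$. We have $\partial_pf\in[1/2,3/4]$ and $\partial_qf\in[-1/2,-1/4]$. Hence $m_{t,1}>0>m_{t,2}$, and $v_{t,i}\ge\gamma/16$ for all $t\ge1$. The harmonic mean of the two step sizes therefore satisfies
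$$\theta_t:=\frac{2}{\eta_{t,1}^{-1}+\eta_{t,2}^{-1}}\le\frac{16\alpha}{\gamma(\delta+t)}.$$
Since $R\le T$, concavity gives $\log(1+R)\ge(R/T)\log(1+T)$, so $\alpha/(1+\delta)=\alpha R/T\le c_1$. Also, $\sum_{t\le T}(\delta+t)^{-1}\le2\log(1+R)$. Thus
$$\theta_t\le\frac b{32},\qquad\sum_{t=1}^T\theta_t\le\frac{\log T}{16}.\tag{3}$$

Suppose $x_j=(u_j,u_j)$ for $j\le t$, and let $\bar u_j=\beta_{1j}\bar u_{j-1}+(1-\beta_{1j})u_j$ with $\bar u_0=0$. Then $m_{t,1}+m_{t,2}=2\bar u_t$. The unprojected step violates $q\le p$, and its weighted projection onto this half-plane is $(u_{t+1},u_{t+1})$ with
$$u_{t+1}=u_t-\theta_t\bar u_t.$$
If $u_{t+1}\in[0,1/4]$, this is also the projection onto the triangle.

We show by induction that $0<u_t\le1/4$ and $0\le\bar u_t\le2u_t$. This holds for $t=1$. If it holds for $t$, then by (3),
$$u_t\ge u_{t+1}\ge(1-2\theta_t)u_t\ge\tfrac{1+\beta_1}{2}u_t,$$
and consequently
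$$0\le\bar u_{t+1}\le\Big(\frac{4\beta_1}{1+\beta_1}+1-\beta_1\Big)u_{t+1}\le2u_{t+1}.$$

Using $1-2\theta_t\ge e^{-4\theta_t}$ and (3), we get $u_t\ge T^{-1/4}/4$ for all $t\le T+1$. So $f\ge1/(16\sqrt T)$ on the convex hull of the iterates.

Take the sum of $\lfloor d/2\rfloor$ copies of $f$ on the product of the triangles. If $d$ is odd, add a coordinate $z\in[0,1/4]$ with loss $z^2/2$, started at zero. The blocks evolve independently, and the error on the convex hull is at least $d/(48\sqrt T)\ge d\log T/(48T)$. ∎

## B Proof of Lemma 1

Write $\bar\delta=\delta+\epsilon N$. In any $\mu$-play we have $g_t\le2\mu$, and hence $m_t\le2\mu$.

Call a play *ready* in round $s$ if $y_s=0$ and $m_{s-1}\ge0$. A play that has just moved from a positive point to zero is ready, and natural rounds preserve readiness. In a ready round, any prescribed value $m_s\le0$ is produced by the gradient
$$g_s=\frac{m_s-\beta_{1s}m_{s-1}}{1-\beta_{1s}}\in\Big[-\frac{|m_s|+2\mu}{b},\,0\Big].\tag{4}$$

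**Step 1: short throws.** Let $\mu\le b/6$ and $1\le M\le N$, and suppose
$$0<r\le\min\{\mu,\,b\mu\underline\eta/2\},\qquad\underline\eta:=\frac{\alpha}{\bar\delta+9\mu^2M/b^2}.\tag{5}$$
All gradients in this step have magnitude at most $3\mu/b\le1/2$, so $\eta_t\ge\underline\eta$ for $t\le M$.

Let a play be ready in round $s\le M$. By (4), each $m_s\in[-b\mu/2,0]$ comes from a throw with $|g_s|\le3\mu/b$. The displacement $-\eta_sm_s$ is continuous in $m_s$. It is zero at one end of this interval and at least $r$ at the other. We can therefore arrange $y_{s+1}=r$.

If $s+1\le M$, the following natural round has $m_{s+1}\ge-b\mu/2+b\mu=b\mu/2$. By (5), $y_{s+2}=0$, and the play is ready again.

Throw the first play in odd rounds and the second in even rounds. The second is ready in round 2 from either initial value, because its natural first round has $m_1\ge b\mu$. After each round $s\le M$, one of the two plays is at $r$.

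**Step 2: cases where short throws suffice.** Take $M=N$, $\mu=b/6$ and the largest $r$ allowed by (5). Then
$$\mu r\ge c\min\Big\{1,\frac{\alpha}{\bar\delta+N}\Big\}\ge c\min\Big\{1,\frac\alpha N\cdot\frac R{1+R}\Big\}.$$
Let $R_0\ge2$ be a constant, to be chosen below in terms of $\beta_1,\gamma,\Gamma$. The last bound implies (2) if $R\le R_0$. It also implies (2) if $R>R_0$ and $\alpha\ge\sqrt N$. From now on, assume $R>R_0$ and $\alpha<\sqrt N$.

**Step 3: the schedule of long throws.** Let $\Delta_0$ be the least integer with $b\Delta_0\ge4$ and $\beta_1^{\Delta_0}\le b/6$. Set
$$\mu=\frac{bR^{-1/8}}{8\Delta_0},\qquad L=\Big\lceil\frac{8N}{\log R}\Big\rceil,\qquad r=\min\Big\{\mu,\frac{b^3\alpha}{600\,\Gamma\mu L}\Big\}.$$
These values satisfy (2), because $R\le N$ and $L\le9N/\log R$. Define
$$t_1=L,\qquad\Delta_n=\lceil\Delta_0e^{t_n/L}\rceil,\qquad t_{n+1}=t_n+\Delta_n.$$
The $\Delta_n$ are non-decreasing. Whenever $t_n\le N$,
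$$\Delta_n\le2\Delta_0e^{t_n/L}\le\bar\Delta:=2\Delta_0R^{1/8},\qquad\text{and}\qquad\mu\bar\Delta=b/4.$$
From $N\ge R$, $\bar\delta\le N/R$ and $\alpha<\sqrt N$ we obtain
$$\max\Big\{\frac{\bar\delta}{\mu^2L},\ \frac{\bar\Delta}{L},\ \frac{\alpha\bar\Delta}{\mu^2L}\Big\}\le CR^{-1/8}\log R.\tag{6}$$
For large $R_0$ we thus have $8\Gamma\le L\le N$, $\bar\delta\le\mu^2L$ and $\bar\Delta\le L$. In particular, (5) holds with $M=L$.

Use short throws in rounds $1,\dots,L-1$. They give $y_t+y_t'\ge r$ for $2\le t\le L$. One play is then ready in round $L$, and the other in round $L+1$.

In the rounds $t_n\le N$, throw the two plays alternately, starting with the former, with the strength specified in Step 5. All other rounds are natural. For the analysis, we continue with natural rounds beyond $N$.

It remains to prove the following claim, which applies to each throw in turn by induction:

> If the play thrown in round $t_n\le N$ is ready then, it is at least $r$ at all times $t_n<t\le t_{n+1}$, and it is ready in round $t_{n+2}$.

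Fix such an $n$, and write $s=t_n$ and $\Delta=\Delta_n$. Rounds $s+1,\dots,s+2\Delta-1$ are natural for this play, since $t_{n+2}\ge s+2\Delta$.

**Step 4: the step size is nearly constant after a throw.** Let $L\le t<s+2\Delta$. The play has no two consecutive throws, so at least $t/8$ rounds $j\in(t/2,t]$ have $g_j\ge\mu$. The weight of each such $g_j^2$ in $v_t$ is at least
$$\frac\gamma t\Big(1-\frac{2\Gamma}t\Big)^t\ge\frac{\gamma e^{-4\Gamma}}t.$$
Hence $v_t\ge c\mu^2$ and $\eta_t\le C\alpha/(\mu^2L)$.

Put $S_t=\alpha/\eta_t$. For $s<t<s+2\Delta$ we have $g_t^2\le4\mu^2$, so
$$|S_t-S_{t-1}|=\big|\epsilon+v_{t-1}+t(1-\beta_{2t})(g_t^2-v_{t-1})\big|\le C(\epsilon+v_{t-1})\le\frac{CS_{t-1}}L.$$
Let $\omega=b/48$. By (6), we can fix $R_0$ so large that, whatever the strength of the throw,
$$2\eta_s\Delta\le\omega,\qquad|\eta_t/\eta_s-1|\le\omega\quad(s\le t<s+2\Delta).\tag{7}$$

**Step 5: the path after a throw.** Define
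$$\pi_t=\prod_{k=s+1}^t\beta_{1k}\quad(\pi_s=1),\qquad B=\sum_{t\ge s}\pi_t\in[1,1/b].$$
Choose the throw so that $m_s=\mu-3\mu\Delta/(2B)$, which is negative. By (4),
$$|g_s|\le2\mu\Delta/b\le1/2,\tag{8}$$
so the throw is allowed. For $s\le t<s+2\Delta$, the momentum recursion gives
$$m_t=\mu-\frac{3\mu\Delta}{2B}\pi_t+e_t,\qquad0\le e_t\le\max_{s\le j\le t}y_j.$$
By (7), the upward steps in these rounds sum to at most $\frac32(1+\omega)\eta_s\mu\Delta\le\omega\mu$. Thus the upper endpoint $\mu$ is never reached, and $e_t\le\omega\mu$.

For $1\le j\le2\Delta$, put
$$Y_j=-\sum_{t=s}^{s+j-1}\eta_tm_t,\qquad\phi(j)=\frac{3\Delta}{2B}\sum_{t=s}^{s+j-1}\pi_t-j.$$
We have $y_{s+j}=Y_j$ as long as $Y_1,\dots,Y_j>0$. By (7),
$$|Y_j-\eta_s\mu\phi(j)|\le\omega\eta_s\mu\Delta\Big(\frac32+2+2(1+\omega)\Big)\le\frac b8\eta_s\mu\Delta.$$
The sequence $\phi$ is concave because $\pi_t$ is non-increasing. Moreover,
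$$\phi(1)\ge\tfrac32b\Delta-1\ge b\Delta,\qquad\phi(\Delta)\ge\tfrac32\Delta\big(1-\beta_1^\Delta/b\big)-\Delta\ge\tfrac14\Delta,\qquad\phi(2\Delta)\le-\tfrac12\Delta.$$
Hence $\phi\ge b\Delta/4$ on $\{1,\dots,\Delta\}$, which gives
$$y_{s+j}\ge\frac b8\eta_s\mu\Delta\qquad(1\le j\le\Delta).\tag{9}$$
Also $Y_{2\Delta}<0$. So the play returns to zero by time $s+2\Delta$, and it is ready in round $t_{n+2}$.

**Step 6: the step size is large enough.** The weights of the $g_j^2$ in $v_s$ sum to at most one, and the $j$-th is at most $\Gamma/j$. Apart from long throws, all gradients have magnitude at most $3\mu/b$. By (8),
$$S_s\le\bar\delta+\frac{9\mu^2}{b^2}s+\frac{4\Gamma\mu^2}{b^2}\sum_{k\le n}\frac{s}{t_k}\Delta_k^2.$$
We have $s\le Le^{s/L}\le L\Delta$. Since $t_k\ge L$, we also have $s/t_k\le1+(s-t_k)/L\le2e^{(s-t_k)/(2L)}$. Using $\Delta_k\le2\Delta_0e^{t_k/L}$, then $\Delta_k=t_{k+1}-t_k$, and finally $\Delta\le L$, we get
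$$\sum_{k\le n}\frac{s}{t_k}\Delta_k^2\le4\Delta_0e^{s/(2L)}\sum_{k\le n}\Delta_ke^{t_k/(2L)}\le4\Delta_0e^{s/(2L)}\int_{-\infty}^{s+\Delta}e^{u/(2L)}\,\mathrm du\le16L\Delta.$$
Therefore $S_s\le74\,\Gamma\mu^2L\Delta/b^2$. The right side of (9) is then at least $b^3\alpha/(592\,\Gamma\mu L)\ge r$. This proves the claim and the lemma. ∎

## C Proof of Lemma 2

Number the queries of all stages consecutively by $j=1,\dots,T$.

**The extra coordinate.** Run the scheme in one dimension on $\kappa z^2/2$, without projection, starting from $z=\zeta$. Fix $\kappa$ and let $\zeta\to0$. By induction, each point of this run equals $\zeta P(\kappa)+o(\zeta)$. Here $P$ is the polynomial obtained from the same recursion, started at $1$, with every $v_t$ replaced by zero.

Each step raises the degree by exactly one, since the step size and $1-\beta_{1t}$ are positive. A stage output has the degree of the last point of that stage, which has positive weight and is not queried within the stage. So the polynomial of query $j$ has degree exactly $j-1$.

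Choose $\kappa\in(1,2)$ at which these $T$ polynomials take distinct nonzero values. Then choose $\zeta>0$ so small that the queried values $z_1,\dots,z_T$ are distinct and nonzero, and the whole run lies in $(-1/8,1/8)$.

Append this coordinate to the given run, and let
$$\mathcal D=\prod_{i<d}[0,\mu_i]\times[-1/8,1/8].$$
On a box, (1) acts on each coordinate separately. We therefore obtain a run on $\mathcal D$ with queries $x_j=(y_j,z_j)$ and prescribed gradients $g_j$ satisfying $\|g_j\|_\infty\le1/2$.

**Interpolation.** Let
$$\Phi(y,z)=\ell(y)+\tfrac12\|y\|^2+\tfrac\kappa2z^2.$$
Add the point $x_0=0$ with $g_0=\nabla\Phi(0)$, and for $0\le j\le T$ define
$$q_j(x)=\Phi(x_j)+g_j^\top(x-x_j)+\tfrac12\|x-x_j\|^2.$$
For $x=(w,z)\in\mathcal D$, direct expansion gives
$$\Phi(x)-q_j(x)=\sum_{i<d}(\mu_i+y_{j,i}-g_{j,i})(w_i-y_{j,i})+\frac{\kappa-1}2(z-z_j)^2.$$
Summand $i$ vanishes if $j=0$ or the round is natural for coordinate $i$. For a throw it equals $(\mu_i-g_{j,i})w_i\ge0$. Thus $q_j\le\Phi$ on $\mathcal D$. Since $z_0,\dots,z_T$ are distinct,
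$$q_j(x_k)<\Phi(x_k)=q_k(x_k)\qquad(j\ne k).$$

The function $F_0=\max_jq_j$ is 1-strongly convex on $\mathbb R^d$ and coincides with $q_j$ near $x_j$. It satisfies $F_0(0)=0$ and $F_0(w,z)\ge q_0(w,z)\ge\ell(w)$.

**Smoothing.** Let $F$ be the convolution of $F_0$ with an even $C^\infty$ probability density supported in a ball of radius $\tau\le1/4$. Then $F$ is $C^\infty$ and 1-strongly convex. Since $\nabla q_j(x)=g_j+x-x_j$ and $\mathcal D$ has $\ell_\infty$-diameter $1/4$, we have
$$\|\nabla F\|_\infty\le\tfrac12+\tfrac14+\tau\le1\quad\text{on }\mathcal D.$$
For small $\tau$, evenness gives $\nabla F(x_j)=g_j$ for every $j$. By induction, the scheme applied to $F$ reproduces the prescribed run.

For small $\tau$ we also have $|F-F_0|\le\xi/2$ on $\mathcal D$. Hence
$$F(w,z)-F_*\ge F(w,z)-F(0)\ge\ell(w)-\xi.\qquad∎$$

## D Proof of Theorem 2

Let $N_k'=\max\{N_k,\lceil T/K\rceil\}$. Then $\sum_kN_k'\le3T$ and $N_k'\ge\sqrt T$.

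Apply Lemma 1 with length $N'_k$ and the parameters of stage $k$, and denote the resulting values by $R_k,\mu^{(k)},r^{(k)}$. The hypothesis gives $\delta_k+\epsilon_kN_k'\le N_k'/\rho$. Therefore
$$R_k\ge\tfrac12\min\{N'_k,\rho\}\ge\tfrac12\sqrt\rho,\qquad\log(1+R_k)\ge\tfrac14\log\rho.$$
Also $\alpha_k\ge1$ and $\log\rho\le2\log N_k'\le2\sqrt{N_k'}$. So (2) yields
$$\mu^{(k)}r^{(k)}\ge c\log\rho/N_k'.$$

Assign $n_k=\lceil dN_k'/(24T)\rceil$ pairs of coordinates to stage $k$. In total this uses at most $d/4+2K\le d-1$ coordinates.

During stage $k$, its pairs follow the first $N_k$ rounds of the plays from Lemma 1. They start from $(0,r^{(1)})$ if $k=1$, and from $(0,0)$ otherwise. In all other stages their rounds are natural. This is consistent, because a coordinate started at zero stays there under natural rounds and restarts. Unassigned coordinates among the first $d-1$ are kept at zero in the same way.

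At every point of stage $k$ other than its first,
$$\ell\ge n_k\mu^{(k)}r^{(k)}\ge c\,d\log\rho/T.$$
The same bound holds at the first point of stage 1. The first point of each later stage is a convex combination of earlier points, so by induction it also satisfies $\ell\ge c\,d\log\rho/T$. The bound therefore holds on the entire convex hull. Lemma 2, with $\xi$ equal to half of this bound, completes the proof. ∎

## E Proof of Theorem 3

We use the stage recursion of Hazan and Kale (2014), and we treat momentum by summation by parts as in Alacaoglu et al. (2020).

Let $A=\sum_i\log(1+\rho\sigma_i^2)$. Since $\rho\ge2$ and $\sigma_i^2\le1$, we have $\sum_i\sigma_i^2\le A$. If $x_*$ is the minimizer, strong convexity gives
$$\tfrac12\|x-x_*\|^2\le F(x)-F_*\le\tfrac12\|\nabla F(x)\|^2\le A/2\qquad(x\in\mathcal D).\tag{10}$$

Consider one stage of length $N$, with $\alpha=2$ and $\delta=N/\rho$. Put
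$$u_t=x_t-x_*,\qquad Q=\sum_{t=1}^N\|m_t\|^2_{H_t^{-1}},\qquad H_0=\tfrac\delta2I.$$
Because $\Gamma=1$, the increment $tv_{t,i}-(t-1)v_{t-1,i}$ is a convex combination of $v_{t-1,i}$ and $g_{t,i}^2$. Hence $H_t-H_{t-1}\preceq I/2$.

Non-expansiveness of the projection gives
$$2m_t^\top u_t\le\|u_t\|_{H_t}^2-\|u_{t+1}\|_{H_t}^2+\|m_t\|^2_{H_t^{-1}},\qquad m_t^\top(x_t-x_{t+1})\le\|m_t\|^2_{H_t^{-1}}.$$
Summing the first inequality, we get
$$\sum_{t=1}^Nm_t^\top u_t\le\frac\delta4\|u_1\|^2+\frac14\sum_{t=1}^N\|u_t\|^2+\frac Q2.\tag{11}$$

Let $a_t=\beta_{1t}/(1-\beta_{1t})$ for $t\le N$, and $a_{N+1}=0$. This sequence is non-increasing, and $g_t-m_t=a_t(m_t-m_{t-1})$. Summation by parts and Young's inequality give
$$
\begin{aligned}
\sum_{t=1}^N(g_t-m_t)^\top u_t&=\sum_{t=1}^N(a_t-a_{t+1})m_t^\top u_t+\sum_{t=1}^Na_{t+1}m_t^\top(x_t-x_{t+1})\\
&\le\frac14\sum_{t=1}^N\|u_t\|^2+\sum_{t=1}^N(a_t-a_{t+1})^2\|m_t\|^2+a_1Q.
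\end{aligned}\tag{12}
$$
The middle sum has expectation at most $a_1^2A$, since $\mathbb E\|m_t\|^2\le\sum_i\sigma_i^2\le A$.

Next we bound $Q$ as in Lemma 2 of Wang et al. (2019). Jensen's inequality gives $m_{t,i}^2\le\sum_{j\le t}\beta_1^{t-j}g_{j,i}^2$. Condition 1 with $\Gamma=1$ gives $tv_{t,i}\ge\gamma\sum_{j\le t}g_{j,i}^2$. Thus
$$Q\le\frac2b\sum_{i=1}^d\sum_{j=1}^N\frac{g_{j,i}^2}{\delta+\gamma\sum_{l\le j}g_{l,i}^2}\le\frac2{b\gamma}\sum_{i=1}^d\log\Big(1+\frac\gamma\delta\sum_{j=1}^Ng_{j,i}^2\Big).$$
By concavity, $\mathbb EQ\le2A/(b\gamma)$.

Now add (11) and (12). Strong convexity and unbiasedness give $\mathbb E[F(x_t)-F_*]\le\mathbb E[g_t^\top u_t-\|u_t\|^2/2]$, so the sums of $\|u_t\|^2$ cancel. Using (10) for $\|u_1\|^2$ and for the last point $x_{N+1}$, we obtain
$$\sum_{t=1}^{N+1}\mathbb E[F(x_t)-F_*]\le\frac N{2\rho}\,\mathbb E[F(x_1)-F_*]+C_1A,$$
where $C_1\ge1$ depends only on $\beta_1$ and $\gamma$.

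Let $E_k$ be the expected error of the output of stage $k$, and $E_0$ the initial error. By convexity, $\rho\ge2$ and (10),
$$E_k\le E_{k-1}/4+C_1A\,2^{-k},\qquad E_0\le A/2.$$
Induction gives $E_K\le2C_1A\,2^{-K}\le4C_1A/T$. ∎

## F Proof of Corollary 4

The upper bound is Theorem 3 with $\sigma_i=1$.

For the lower bound, apply Lemma 1 to the last stage, with initial pair $(0,0)$. Here $N_K\ge T/2$ and $R\ge\frac12\min\{N_K,\rho\}\ge\rho/4$, so $\mu r\ge c\log\rho/T$.

Use $\lfloor(d-1)/2\rfloor\ge d/4$ copies of this pair, with natural rounds in all earlier stages. Keep any leftover coordinate at zero. Then $\ell=0$ at the first point of the last stage, and $\ell\ge d\mu r/4$ at its other $N_K$ points. Their uniform average has $\ell\ge d\mu r/8$. Lemma 2 with $\xi=d\mu r/16$ finishes the proof. ∎
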